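# Feedback Equilibria of Nonconvex Stochastic Dynamic Games with Coupled Chance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies stochastic dynamic games with nonlinear dynamics, nonconvex state costs, and shared chance constraints on nonconvex sets. In continuous time, we prove that an exact stochastic generalized Nash equilibrium (SGNE) in pure Markov strategies exists if and only if the players can jointly satisfy the constraints. We assume that bounded inputs add up in the channel of a Brownian noise, that the state is Markov and has transition densities, and that the costs are square integrable with a running part that is strictly monotone in the actions. No constraint qualification is needed. For open-loop strategies the statement is false, even approximately. We then treat strictly feasible discrete-time games with a small step $h$, bounded costs, strongly monotone stage costs, and independent disturbances whose log-densities have bounded Hessian. A backward recursion gives a feasible pure feedback $\varepsilon$-SGNE with $\varepsilon=O(h)$, and this order is optimal. For a single constraint, the required multiplier is found by bisection.

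## I. Introduction

Vehicles that share a road and households that share a battery act on one stochastic system, pursue different goals, and are jointly responsible for its safety. Such interactions are modeled as dynamic games with coupled chance constraints, and their solution concept is the *stochastic generalized Nash equilibrium* (SGNE). The classical existence theory requires a convex joint feasible set [2], [3]. Chance constraints, nonlinear dynamics and feedback strategies can each destroy this convexity.

Yadollahi, Kebriaei and Soudjani [1] treat linear dynamics, convex data and open-loop strategies. They use concentration of measure to replace the chance constraints by tighter convex ones, and show that a variational equilibrium of the tightened game is an $\varepsilon$-SGNE of the original. Their $\varepsilon$ measures the mismatch between the two sets of constraints and need not be small. They leave nonconvex nonlinear games as a direction for future work. Methods for constrained feedback games, such as [4], [5], seek local or approximate solutions. For a single decision maker, dynamic programming with a multiplier and a record of past violations is developed in [6], [7].

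Nash equilibria of constrained Markov games are obtained in [8]–[10] under a strong Slater condition: whatever the others do, each player can strictly satisfy its constraints. For a shared constraint, this asks every player to be able to keep the system safe alone. The condition is weakened in [11], for correlated equilibria of finite Markov games. Without constraints, Markov equilibria of stochastic differential games with additive inputs are classical [12], [13], and their discretization is studied in [14]. We know of no existence theorem for this class that allows shared constraints and assumes only joint feasibility.

The obstacle is coordination failure. However heavily violations are penalized, the players may settle at an unsafe profile that none of them can repair alone. We show that this cannot happen when the inputs add up and the players react to a noisy state. Under a common price of risk, their optimality conditions sum to that of a planner who minimizes the priced risk, up to a constant that does not depend on the price. Moreover, the profiles that minimize a weighted risk form a product set, so a degenerate game reduces to a smaller game of the same kind. The other tools are known: the change of measure used in [13], the absolute continuity condition of Milgrom and Weber [15], and facial reduction [16].

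The main contributions are:

- In continuous time, under Assumptions 1–2, feasibility is necessary and sufficient for an exact Markov SGNE (Theorem 1). The state costs and unsafe sets need only be measurable, with square-integrable costs.
- In discrete time, under Assumptions 3–4 and for small steps, we construct a feasible $O(h)$-SGNE for constraints on the entire state trajectory (Theorem 2). The constant does not depend on the state dimension, the transition maps, or the number and shape of the unsafe sets.
- Examples show that feedback is necessary, that the restriction on the step cannot be dropped, and that the order $h$ cannot be improved.

**Notations:** $|\cdot|$ and $|\cdot|_1$ are the Euclidean and $\ell_1$ norms, and $x_+=\max(x,0)$. Vector inequalities are componentwise. We write $\mathrm{col}$ for stacking, $\mathrm{proj}$ for Euclidean projection, and $\mathrm{ri}$ for relative interior. For $L\ge0$, $\Lambda_L=\{\lambda\in\mathbb R^m_{\ge0}:|\lambda|_1\le L\}$.

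## II. Modeling Framework and Problem Statement

There are $N$ players and a finite horizon $\tau$. Player $i$ has a nonempty compact convex action set $\mathcal D^i\subset\mathbb R^{n_i}$, and $\mathcal D=\prod_i\mathcal D^i$. The model we have in mind is

$$ds_t=\Big[f(t,s_t)+G(t,s_t)\sum_{i}B^iu^i_t\Big]dt+G(t,s_t)\,dW^u_t. \tag{1}$$

We use the weak formulation, which allows measurable feedback laws. A filtered space $(\Omega,\mathcal F_\tau,(\mathcal F_t),\mathbb P)$ satisfying the usual conditions carries a $d$-dimensional $(\mathcal F_t)$-Brownian motion $W$. It also carries a progressively measurable state process $X$ with values in a standard Borel space. The measure $\mathbb P$ describes the uncontrolled system.

A *strategy* $u^i$ is a progressively measurable $\mathcal D^i$-valued process. It is *Markov* if it is a Borel function of $(t,X_t)$. A profile $u=(u^i)_i$ produces the input $Bu_t:=\sum_iB^i(t,X_t)u^i_t$ and the law

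$$d\mathbb P^u=\rho^u_\tau\,d\mathbb P,\qquad d\rho^u_t=\rho^u_t\,Bu_t\cdot dW_t,\qquad\rho^u_0=1.$$

Under $\mathbb P^u$, the process $W^u=W-\int Bu\,dt$ is a Brownian motion, which gives (1). When one player deviates, the feedback laws of the others respond to the changed state.

Player $i$ minimizes

$$\mathbb J^i(u)=\mathbb E^u\Big[g^i(X_\tau)+\int_0^\tau c^i(t,X_t,u_t)\,dt\Big] \tag{2}$$

subject to the shared chance constraints

$$r^j(u):=\mathbb P^u\{X_\tau\in\mathcal O^j\}\le\gamma^j,\qquad j=1,\dots,m, \tag{3}$$

where the unsafe sets $\mathcal O^j$ are Borel. We call this game $\mathcal G_1$. A profile is *feasible* if its risk vector satisfies $r(u)\le\gamma$.

**Assumption 1 (Dynamics).**

1. For $t\le t',t''$, the conditional law of $(X_{t'},W_{t''}-W_t)$ given $\mathcal F_t$ depends only on $X_t$.
2. For almost all $t<t'$, the law of $(X_t,X_{t'})$ is absolutely continuous with respect to the product of its marginals.
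3. The matrices $B^i$ are bounded and Borel. We fix $b>0$ with $\sum_ib_i\le b$, where $b_i=\sup|B^iu^i|$.

**Assumption 2 (Costs).** The functions $g^i,c^i$ are Borel, and $c^i$ is continuously differentiable in $u$. With $\bar c_t=1+\max_{i}\max_{u\in\mathcal D}|c^i(t,X_t,u)|$, we have $\mathbb E\,g^i(X_\tau)^2<\infty$ and $\mathbb E\int_0^\tau\bar c_t^2dt<\infty$. One of the following holds:

- (a) $F=\mathrm{col}(\nabla_{u^i}c^i)$ is strictly monotone in $u\in\mathcal D$ for every $(t,x)$;
- (b) every $c^i$ is affine in $u$, with bounded slopes.

Case (a) includes strictly convex effort costs. Case (b) includes mixed actions over finite sets with additive costs, by taking $\mathcal D^i$ to be a simplex.

**Remark 1.** Items 1 and 2 of Assumption 1 hold for $X=s$ when the uncontrolled equation (1) has Lipschitz coefficients and Lebesgue transition densities. Examples are uniformly elliptic systems and controllable linear systems.

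Both items survive when we append finitely many flags that record whether $s$ has left a safe set so far. For item 2, fixing the flag values multiplies each marginal of $s$ by a density, and the zeros of that density are almost surely not visited with those values. Thus (3) covers joint constraints such as $\mathbb P^u\{s_t\in\mathcal K\ \forall t\le\tau\}\ge1-\gamma$ for a closed nonconvex set $\mathcal K$.

**Definition 1.** A feasible profile $u$ is an *$\varepsilon$-SGNE* if $\mathbb J^i(u)\le\mathbb J^i(v^i,u^{-i})+\varepsilon$ for all $i$ and all strategies $v^i$ such that $(v^i,u^{-i})$ is feasible. It is an *SGNE* if $\varepsilon=0$. An SGNE is *variational* if there is $\lambda\ge0$ such that $\lambda\cdot(r(u)-\gamma)=0$ and each $u^i$ minimizes $\mathbb J^i+\lambda\cdot r$ against $u^{-i}$.

Deviations are global and may depend on the whole history. We ask when $\mathcal G_1$ has an SGNE.

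## III. Existence of SGNE in $\mathcal G_1$

### A. Equilibria under a common price of risk

Let $\mathbb H$ be the space of progressive processes with $\|Z\|^2=\mathbb E\int_0^\tau|Z_t|^2dt<\infty$. Let $\mathbb M$ be its closed subspace of processes $z(t,X_t)$. We use both symbols for scalar and vector processes. Put $\beta=4b^2$ and $\|Z\|_\beta^2=\mathbb E\int_0^\tau e^{\beta t}|Z_t|^2dt$, and write $\mathcal Sq=\int_0^\tau q_t\,dt$.

For $\zeta\in L^2(\mathbb P)$, define $\mathcal Z\zeta\in\mathbb H$ by

$$\mathbb E\Big[\zeta\int_0^\tau H\cdot dW\Big]=\mathbb E\int_0^\tau\mathcal Z\zeta\cdot H\,dt\qquad\forall H\in\mathbb H. \tag{4}$$

By the Itô isometry, $\|\mathcal Z\zeta\|\le\|\zeta\|_{L^2}$.

**Lemma 1.** Let Assumption 1 hold.

(i) For every profile $v$ and $q\in\mathbb H$, we have $\mathbb E^v\mathcal S|q|\le\sqrt\tau e^{b^2\tau/2}\|q\|$ and
$$\mathbb E^v\zeta=\mathbb E\zeta+\mathbb E^v\int_0^\tau\mathcal Z\zeta\cdot Bv\,dt. \tag{5}$$

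(ii) $\|\mathcal Z\mathcal Sq\|_\beta\le\|q\|_\beta/(2b)$.

(iii) If $q\in\mathbb M$ and $\varphi(X_\tau)\in L^2$, then $\mathcal Z(\varphi(X_\tau)+\mathcal Sq)\in\mathbb M$.

(iv) If $q_n\to q$ weakly in $\mathbb M$, then $\mathcal Z\mathcal Sq_n\to\mathcal Z\mathcal Sq$ in $L^1(dt\otimes\mathbb P)$.

*Proof.* See Appendix. ∎

A *restriction* $C$ is a family of measurable correspondences $C^i(t,x)\subseteq\mathcal D^i$ with nonempty compact convex values. A *$C$-profile* satisfies $u^i_t\in C^i(t,X_t)$ for all $i$, almost everywhere for $dt\otimes\mathbb P$.

We use the measurable maximum theorem [17, Thm. 18.19]. If a function is measurable in a parameter and continuous in its argument, then its minimizers over such a correspondence form a measurable correspondence, which has a measurable selection.

**Proposition 1.** Let Assumptions 1–2 hold. There is $\Gamma<\infty$, independent of the unsafe sets, with the following property. For every restriction $C$ and every $L\ge0$, there are a Markov $C$-profile $u$ and $\lambda\in\Lambda_L$ such that, for all $i$ and all $C$-profiles $v$,

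$$\mathbb J^i(u)+\lambda\cdot r(u)\le\mathbb J^i(v^i,u^{-i})+\lambda\cdot r(v^i,u^{-i}), \tag{6}$$

$$\lambda\cdot(r(u)-r(v))\le\Gamma, \tag{7}$$

$$\lambda\cdot(r(u)-\gamma)=L\max_j\,(r^j(u)-\gamma^j)_+. \tag{8}$$

The essential statement is (7): it compares $u$ with every *joint* deviation, and $\Gamma$ does not depend on $L$.

*Proof.* Index costs and risks together by $l=1,\dots,N+m$. Put $\varphi^i=g^i(X_\tau)$, $\varphi^{N+j}=\mathbf 1\{X_\tau\in\mathcal O^j\}$, $c^{N+j}=0$ and $\mathbb J^{N+j}=r^j$. We suppress the arguments $(t,X_t)$.

*Step 1: a fixed point in case (a).* Given $p=(p^i)_i\in\mathbb R^{Nd}$, the variational inequality for $F+\mathrm{col}(B^{i\top}p^i)$ on $\prod_iC^i(t,x)$ has a unique solution $\hat u(t,x,p)$. It is continuous in $p$, by uniqueness and compactness. It is measurable, being the unique zero of the projection residual. Monotonicity makes $c^i$ convex in $u^i$, so $u=\hat u$ satisfies

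$$c^i(u)+p^i\cdot B^iu^i\le c^i(v^i,u^{-i})+p^i\cdot B^iv^i\qquad\text{for }v^i\in C^i. \tag{9}$$

For $Z=(Z^l)_l$ with $Z^l\in\mathbb M$, and $\lambda\in\Lambda_L$, define

$$p^i=Z^i+\sum_j\lambda^jZ^{N+j},\qquad u=\hat u(p),\qquad q^l=c^l(u)+Z^l\cdot Bu,\qquad\zeta^l=\varphi^l+\mathcal Sq^l,$$

$$\Phi(Z,\lambda)=\Big((\mathcal Z\zeta^l)_l,\ \mathrm{proj}_{\Lambda_L}\big[\lambda+(\mathbb E\zeta^{N+j})_j-\gamma\big]\Big).$$

Let $R=2e^{\beta\tau/2}(1+\max_{i\le N}\|\varphi^i\|_{L^2})+\|\bar c\|_\beta/b$. By Lemma 1(ii)–(iii), $\mathcal Z\zeta^l\in\mathbb M$ and $\|\mathcal Z\zeta^l\|_\beta\le R/2+\|Z^l\|_\beta/2$. Hence $\Phi$ maps

$$\mathcal B=\{Z:Z^l\in\mathbb M,\ \|Z^l\|_\beta\le R\ \ \forall l\}\times\Lambda_L$$

into itself. This set is convex and closed in the norm of $L^1(dt\otimes\mathbb P)\times\mathbb R^m$.

The processes $q^l$ stay bounded in $\mathbb M$, so $\Phi(\mathcal B)$ is relatively compact by Lemma 1(iv). If $(Z_n,\lambda_n)$ converges in $\mathcal B$, then $q^l_n$ converges in measure and is bounded in $\mathbb M$, so it converges weakly. Lemma 1(iv) then shows that $\Phi$ is continuous. Schauder's theorem gives a fixed point.

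*Step 2: case (b).* Apply Step 1 to the costs $c^i+\epsilon|u^i|^2$, which are still bounded by $\bar c$ for small $\epsilon$. Along a sequence $\epsilon\to0$, we have $Z_\epsilon\to Z$ in $L^1$ by Lemma 1(iv), $\lambda_\epsilon\to\lambda$, and $u_\epsilon\to u$ weakly in $\mathbb M$. By convexity, $u$ is a $C$-profile.

Since $Z_\epsilon$ converges strongly and the costs are affine, $q^l_\epsilon$ converges weakly to $c^l(u)+Z^l\cdot Bu$. The fixed-point equations therefore pass to the limit, with this $u$ in place of $\hat u(p)$. For the same reason, (9) holds almost everywhere for each $C$-profile $v$.

*Step 3: verification.* We have $Z^l=\mathcal Z\zeta^l$. Applying (5) to $\zeta^l$ gives $\mathbb J^l(u)=\mathbb E\zeta^l$ and, for every profile $v$,

$$\mathbb J^l(v)-\mathbb J^l(u)=\mathbb E^v\int_0^\tau\big[c^l(v)-c^l(u)+Z^l\cdot B(v-u)\big]dt. \tag{10}$$

For a unilateral deviation, (9) and (10) give (6).

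For a joint deviation, put $Z^0=\sum_j\lambda^jZ^{N+j}$. By (9),

$$Z^0\cdot B^i(u^i-v^i)\le2\bar c+2b|Z^i|.$$

The inputs are additive, so the left sides sum to $Z^0\cdot B(u-v)$. By (10) and Lemma 1(i), we obtain (7) with $\Gamma=2N\sqrt\tau e^{b^2\tau/2}(\|\bar c\|+bR)$.

Finally, $\lambda=\mathrm{proj}_{\Lambda_L}[\lambda+r(u)-\gamma]$. Thus $\lambda$ maximizes $\lambda'\cdot(r(u)-\gamma)$ over $\lambda'\in\Lambda_L$, which is (8). ∎

### B. Feasibility implies the existence of an SGNE

**Theorem 1.** Let Assumptions 1–2 hold. Then $\mathcal G_1$ has an SGNE if and only if it has a feasible profile. In that case it has a Markov SGNE. If some profile $v^\circ$ satisfies $r^j(v^\circ)\le\gamma^j-\delta$ for all $j$, with $\delta>0$, then the Markov SGNE can be chosen variational, with $|\lambda|_1\le\Gamma/\delta$.

*Proof.* An SGNE is feasible by definition. For the converse, consider the game restricted to $C$-profiles, for any restriction $C$ that admits a feasible profile. Let $\mathcal R$ be the convex hull of the risk vectors of all $C$-profiles. We prove by induction on $\dim\mathcal R$ that this game has a Markov SGNE.

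*Case 1: some $r^\circ\in\mathrm{ri}\,\mathcal R$ satisfies $r^\circ\le\gamma$.* This includes $\dim\mathcal R=0$. Let $\Pi$ be the orthogonal projection onto the linear space parallel to $\mathcal R$. Choose $\delta_0>0$ such that $\mathcal R$ contains the relative ball of radius $\delta_0$ about $r^\circ$. Define the linear map

$$M\lambda=\big(\Pi\lambda,\ \lambda\cdot(\gamma-r^\circ)\big).$$

By Carathéodory's theorem for cones, each $M\lambda$ with $\lambda\ge0$ is a nonnegative combination of linearly independent columns of $M$. Hence there is $H$, depending only on $M$, such that each $\lambda\ge0$ admits $\lambda'\ge0$ with $M\lambda'=M\lambda$ and $|\lambda'|_1\le H|M\lambda|$.

Apply Proposition 1 with $L=H\Gamma(1+1/\delta_0)+1$. Inequality (7) extends from risk vectors to all of $\mathcal R$. Together with (8), it gives

$$\lambda\cdot\gamma\le\lambda\cdot r(u)\le\lambda\cdot r^\circ-\delta_0|\Pi\lambda|+\Gamma.$$

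So $\delta_0|\Pi\lambda|+\lambda\cdot(\gamma-r^\circ)\le\Gamma$, where both terms are nonnegative. It follows that $|\lambda'|_1\le L-1$.

The number $\lambda\cdot(r(u)-\gamma)=\Pi\lambda\cdot(r(u)-r^\circ)-\lambda\cdot(\gamma-r^\circ)$ depends on $\lambda$ only through $M\lambda$. Therefore

$$L\max_j(r^j(u)-\gamma^j)_+=\lambda'\cdot(r(u)-\gamma)\le(L-1)\max_j(r^j(u)-\gamma^j)_+.$$

Thus $u$ is feasible and $\lambda\cdot(r(u)-\gamma)=0$. For a feasible deviation $v=(v^i,u^{-i})$, (6) now gives

$$\mathbb J^i(v)\ge\mathbb J^i(u)+\lambda\cdot(\gamma-r(v))\ge\mathbb J^i(u). \tag{11}$$

*Case 2: $\mathrm{ri}\,\mathcal R$ does not meet the polyhedron $\{y\le\gamma\}$.* If a polyhedron misses the relative interior of a convex set, the two are separated by a hyperplane that does not contain the convex set [18, Thm. 20.2]. So there are $\nu\in\mathbb R^m$ and $a\in\mathbb R$ with

$$\nu\cdot y\le a\le\nu\cdot r\qquad\forall y\le\gamma,\ r\in\mathcal R,$$

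and $\nu\cdot r$ is not identically $a$ on $\mathcal R$. Every feasible $C$-profile has $\nu\cdot r=a$. Since one exists, $a$ is the minimum of $\nu\cdot r$ over $C$-profiles.

We now identify the minimizers. Put

$$\varphi=\sum_j\nu^j\mathbf 1\{X_\tau\in\mathcal O^j\},\qquad q(Z)=\sum_i\min_{v^i\in C^i}Z\cdot B^iv^i.$$

The function $q$ is $b$-Lipschitz in $Z$. By Lemma 1(ii)–(iii), the map $Z\mapsto\mathcal Z(\varphi+\mathcal Sq(Z))$ is a contraction of $(\mathbb M,\|\cdot\|_\beta)$. Let $\hat Z=\hat z(t,X_t)$ be its fixed point, and set

$$\hat C^i(t,x)=\operatorname*{argmin}_{v^i\in C^i(t,x)}\hat z(t,x)\cdot B^i(t,x)v^i.$$

This is again a restriction. By (5), every $C$-profile $v$ satisfies

$$\nu\cdot r(v)=\mathbb E\big[\varphi+\mathcal Sq(\hat Z)\big]+\mathbb E^v\int_0^\tau\big[\hat Z\cdot Bv-q(\hat Z)\big]dt.$$

The integrand is nonnegative, and it vanishes exactly when $v^i\in\hat C^i$ for all $i$. Since $\mathbb P^v$ is equivalent to $\mathbb P$, the minimizers of $\nu\cdot r$ are exactly the $\hat C$-profiles.

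In particular, every feasible $C$-profile is a $\hat C$-profile. The risk vectors of the $\hat C$-profiles lie in $\mathcal R\cap\{\nu\cdot r=a\}$, which has smaller dimension. By induction, the $\hat C$-game has a Markov SGNE. Every feasible deviation from it in the $C$-game is a $\hat C$-profile, so it is also an SGNE of the $C$-game.

Taking $C^i=\mathcal D^i$ proves existence. If $v^\circ$ is strictly feasible, Case 1 applies at once, because $\mathrm{ri}\,\mathcal R$ is dense in $\mathcal R$. The equilibrium is then variational, and (7) gives $\delta|\lambda|_1\le\lambda\cdot(\gamma-r(v^\circ))\le\Gamma$. ∎

**Remark 2.** The theorem includes the smallest tolerances that the players can attain together, where Slater's condition fails. The constraints are neither tightened nor relaxed.

## IV. SGNE Seeking Algorithm for the Discrete-Time Game $\mathcal G_2$

We now return to discrete time and allow non-Gaussian disturbances. Let $h=\tau/T$, let $s_0$ be given, and let

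$$s_{k+1}=f_k\Big(s_k,\ \sqrt h\sum_iB^i_k(s_k)u^i_k+w_k\Big),\qquad k=0,\dots,T-1, \tag{12}$$

where the maps $f_k$ are arbitrary Borel functions. This includes the Euler scheme for (1). With $f_k(s,y)=A_ks+\sigma y$, it includes the linear dynamics of [1].

A strategy chooses $u^i_k$ as a Borel function of the history $s_{0:k}=(s_0,\dots,s_k)$. The game $\mathcal G_2$ has

$$\mathbb J^i(u)=\mathbb E^u\Big[g^i(s_{0:T})+h\sum_kc^i_k(s_k,u_k)\Big],\qquad r^j(u)=\mathbb P^u\{s_{0:T}\in\mathcal O^j\}\le\gamma^j.$$

The sets $\mathcal O^j$ are arbitrary Borel sets of trajectories, and Definition 1 applies unchanged.

**Assumption 3 (Disturbances).** The $w_k\in\mathbb R^d$ are independent. They have densities $e^{-\Psi_k}$ with $\Psi_k\in C^2$ and operator norm $\|\nabla^2\Psi_k\|\le1$.

The bound $1$ fixes the unit in which inputs are measured. After rescaling, the assumption covers Gaussian laws, finite Gaussian mixtures with a common covariance, and Student laws.

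**Assumption 4 (Costs and feasibility).** All data are Borel, and there are positive constants $\Delta,\mu,b,\kappa,\delta$ such that:

1. $\sup|g^i|+\tau\sup|c^i_k|\le\Delta$.
2. The $c^i_k$ are continuously differentiable in $u$, and $\mathrm{col}(\nabla_{u^i}c^i_k)$ is $\mu$-strongly monotone on $\mathcal D$.
3. $\sum_ib_i\le b$, where $b_i=\sup|B^i_ku^i|$, and $B_k=[B_k^1\cdots B_k^N]$ has norm at most $\kappa$.
4. Some profile $v^\circ$ has $r^j(v^\circ)\le\gamma^j-\delta$ for all $j$.

Throughout this section, $\eta:=b\sqrt h\le1/2$.

For a price $\lambda\ge0$, we build a profile $u_\lambda$ backward in time. Start from $V^i_T=g^i$ and $V^{N+j}_T=\mathbf 1_{\mathcal O^j}$, and put $c_k^{N+j}=0$. At a history $s_{0:k}$, define

$$Q^l(\alpha)=\mathbb E\,V^l_{k+1}\big(s_{0:k},f_k(s_k,\alpha+w_k)\big)\quad(1\le l\le N+m),\qquad Q^0=\sum_j\lambda^jQ^{N+j}.$$

The true stage game need not have a pure equilibrium, so we damp the curvature of these functions where it is large. For $l\ge0$, set

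$$\omega^l_k=\max_{|\alpha|\le\eta}\max\big\{|\nabla Q^l(\alpha)|,\|\nabla^2Q^l(\alpha)\|\big\},\qquad\bar\omega_k^2=\sum_{i=1}^N(\omega^i_k+\omega^0_k)^2,$$

$$\theta=\min\Big\{1,\frac{\mu}{2\kappa^2\bar\omega_k}\Big\},\qquad\tilde Q^l(\alpha)=\theta Q^l(\alpha)+(1-\theta)\nabla Q^l(0)\cdot\alpha,$$

with $\theta=1$ if $\bar\omega_k=0$. Write $\alpha_u=\sqrt hB_ku$. The action $u_k$ is the Nash equilibrium of the static game with costs

$$h\,c^i_k(s_k,u)+\tilde Q^i(\alpha_u)+\tilde Q^0(\alpha_u). \tag{13}$$

The values are then updated with the undamped functions:

$$V^l_k=h\,c^l_k(s_k,u_k)+Q^l(\alpha_{u_k}). \tag{14}$$

Thus $V_0^l$ is the true cost or risk of $u_\lambda$.

**Algorithm 1** (price search for $m=1$).

1. **Initialization:** If $r(u_0)\le\gamma$, output $u_0$. Otherwise set $\lambda^-=0$ and $\lambda^+=L$, with $L$ from Theorem 2.
2. **Iteration:**
   - The coordinator announces $\lambda=(\lambda^-+\lambda^+)/2$.
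   - The players compute $u_\lambda$ from (13)–(14).
   - The coordinator sets $\lambda^+=\lambda$ if $r(u_\lambda)\le\gamma$, and $\lambda^-=\lambda$ otherwise.
3. **Output:** $u_{\lambda^+}$.

### A. Convergence analysis of Algorithm 1

The next lemma bounds the curvature by a conditional variance. These variances have a bounded sum along a trajectory, so damping is seldom needed.

**Lemma 2.** Let $w$ have a density as in Assumption 3, and let $\psi$ be bounded and Borel. Then $Q(\alpha)=\mathbb E\psi(\alpha+w)$ is $C^2$. There is a universal constant $C_0\ge1$ such that, for $|\alpha|,|\alpha'|\le1/2$,

$$\max\{|\nabla Q(\alpha)|,\|\nabla^2Q(\alpha)\|\}\le C_0\sqrt{\mathrm{Var}\,\psi(\alpha'+w)}.$$

*Proof.* See Appendix. ∎

Put $K=4C_0^2\sqrt{1+b^2\tau}$ and $\Gamma_2=2\Delta(N+Kb\sqrt\tau)$.

**Proposition 2.** Let Assumptions 3–4 hold and $\eta\le1/2$. Then $u=u_\lambda$ is well defined, and $r(u_\lambda)$ is continuous in $\lambda$. For all $i$ and all profiles $v$,

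$$(\mathbb J^i+\lambda\cdot r)(u)-(\mathbb J^i+\lambda\cdot r)(v^i,u^{-i})\le\frac{2N\kappa^2b^2K^2}{\mu}(\Delta+|\lambda|_1)^2h, \tag{15}$$

$$\lambda\cdot(r(u)-r(v))\le\Gamma_2+4Kb^2\sqrt{\tau h}\,|\lambda|_1. \tag{16}$$

*Proof.* *Well-posedness.* The last two terms of (13) contribute to the pseudo-gradient a map with Lipschitz constant at most $h\kappa^2\theta\bar\omega_k\le h\mu/2$. The stage game is therefore $h\mu/2$-strongly monotone. It has a unique equilibrium, which is Borel in the history.

Suppose $\lambda_n\to\lambda$ and the functions $V^l_{k+1}$ converge pointwise. They are uniformly bounded. Dominated convergence and Lemma 2 show that the $Q^l$ converge in $C^2$ on the ball $|\alpha|\le\eta$. Hence $\theta$, $u_k$ and $V^l_k$ converge. Backward induction gives continuity.

*Sum of the curvatures.* Fix $i$ and any profile $v$. Let

$$Y_k=V^i_k+h\sum_{k'<k}c^i_{k'}(s_{k'},u_{k'}),$$

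where the feedback law $u$ is evaluated on the realized history. Then $|Y_k|\le\Delta$. Under $\mathbb P^v$, the conditional mean of $Y_{k+1}-Y_k$ is $Q^i(\alpha_{v_k})-Q^i(\alpha_{u_k})$, of modulus at most $2\eta\omega^i_k$. By Lemma 2, its conditional variance is at least $(\omega^i_k/C_0)^2$. Therefore

$$\mathbb E^v[Y_{k+1}^2\mid s_{0:k}]-Y_k^2\ge\frac{(\omega_k^i)^2}{C_0^2}-4\Delta\eta\omega^i_k\ge\frac{(\omega_k^i)^2}{2C_0^2}-8C_0^2\Delta^2\eta^2.$$

Sum over $k$ and use $T\eta^2=b^2\tau$. The same argument applies to $\sum_j\lambda^jV_k^{N+j}$, which is bounded by $|\lambda|_1$. We obtain

$$\mathbb E^v\sum_k(\omega^i_k)^2\le K^2\Delta^2,\qquad\mathbb E^v\sum_k(\omega^0_k)^2\le K^2|\lambda|_1^2. \tag{17}$$

*Unilateral deviations.* With $\mathbb J^{N+j}=r^j$, telescoping (14) gives

$$\mathbb J^l(u)-\mathbb J^l(v)=\mathbb E^v\sum_k\big[hc^l_k(u_k)+Q^l(\alpha_{u_k})-hc^l_k(v_k)-Q^l(\alpha_{v_k})\big]. \tag{18}$$

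By Taylor's theorem, the oscillation of $Q^i+Q^0-\tilde Q^i-\tilde Q^0$ on the ball is at most $(1-\theta)\bar\omega_k\eta^2$. This is at most $2\kappa^2\eta^2\bar\omega_k^2/\mu$, because $\theta<1$ requires $2\kappa^2\bar\omega_k>\mu$. Since $u_k$ is an equilibrium of (13), the same quantity bounds the gain of player $i$ in $\mathbb J^i+\lambda\cdot r$ at stage $k$. By (17), $\mathbb E^v\sum_k\bar\omega_k^2\le NK^2(\Delta+|\lambda|_1)^2$. This proves (15).

*Joint deviations.* Use the first-order condition of player $i$ in (13), the convexity of $c_k^i$ in $u^i$, and $|\nabla\tilde Q^i|\le\omega_k^i$. They give

$$\sqrt h\,\nabla\tilde Q^0(\alpha_{u_k})\cdot B_k^i(u_k^i-v_k^i)\le2h\Delta/\tau+2\sqrt h\,b_i\omega^i_k.$$

The vector $\nabla\tilde Q^0(\alpha_{u_k})$ is a convex combination of gradients of $Q^0$ on the ball. It is therefore within $2\eta\omega^0_k$ of every such gradient. Summing over $i$ yields

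$$Q^0(\alpha_{u_k})-Q^0(\alpha_{v_k})\le2Nh\Delta/\tau+2\sqrt h\sum_ib_i\omega^i_k+4\eta^2\omega^0_k.$$

Now (18), (17) and the Cauchy–Schwarz inequality give (16). ∎

**Theorem 2.** Let Assumptions 3–4 hold, and suppose that

$$b\sqrt h\le\tfrac12,\qquad8Kb^2\sqrt{\tau h}\le\delta. \tag{19}$$

Put $L=3\Gamma_2/\delta$. There is $\lambda\in\Lambda_L$ such that $u_\lambda$ is feasible, $\lambda\cdot(r(u_\lambda)-\gamma)=0$, and $u_\lambda$ is an $\varepsilon$-SGNE of $\mathcal G_2$ with

$$\varepsilon=\frac{2N\kappa^2b^2K^2(\Delta+L)^2}{\mu}\,h.$$

If $m=1$, the output of Algorithm 1 after $n$ iterations is feasible and is an $(\varepsilon+\varepsilon_n)$-SGNE, where $\varepsilon_n\to0$.

*Proof.* Taking $v=v^\circ$ in (16) and using (19), we get

$$\lambda\cdot(r(u_\lambda)-\gamma)\le\Gamma_2-\delta|\lambda|_1/2. \tag{20}$$

By Brouwer's theorem, $\lambda\mapsto\mathrm{proj}_{\Lambda_L}[\lambda+r(u_\lambda)-\gamma]$ has a fixed point, and this point satisfies (8). The right side of (8) is nonnegative, so (20) gives $|\lambda|_1\le2\Gamma_2/\delta<L$. Then (8) forces $r(u_\lambda)\le\gamma$ and $\lambda\cdot(r(u_\lambda)-\gamma)=0$. Arguing as in (11), with (15) in place of (6), proves the first claim.

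Let $m=1$. If $r(u_0)\le\gamma$, the same argument applies with $\lambda=0$. Otherwise, (20) gives $r(u_L)<\gamma$, and the algorithm maintains $r(u_{\lambda^+})\le\gamma<r(u_{\lambda^-})$. The endpoints have a common limit, so $r(u_{\lambda^+})\to\gamma$ by continuity. By (15), the claim holds with $\varepsilon_n=\lambda^+(\gamma-r(u_{\lambda^+}))$. ∎

**Remark 3.** The number $\eta$ is the size of the total input in one step, in units of the disturbance. Condition (19) holds when $\eta\le1/2$ and $\eta^2\sqrt T+T\eta^3$ is at most a universal multiple of $\delta$.

**Remark 4.** The disturbance laws need only be known approximately. Suppose estimates satisfy Assumption 3, and their total variation errors sum to $\varsigma\le\delta/4$. By coupling, every risk changes by at most $\varsigma$ and every cost by at most $2\Delta\varsigma$.

Apply Theorem 2 to the estimated game with tolerances $\gamma^j-\varsigma$ and margin $\delta/2$, assuming (19) for that margin. The resulting profile is feasible for the true game. By (15), it is an $(\varepsilon+(2L+4\Delta)\varsigma)$-SGNE there.

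## V. Examples

### A. Open-loop strategies do not suffice

Take $N=d=2$, $\tau=1$, $\mathcal D^i=[-13,13]$ and $ds_t=u_t\,dt+dW^u_t$, with $s_0=0$. Let $c^i=(u^i)^2/2$ and $g^1(s)=-g^2(s)=s^1s^2$, the product of the two coordinates. The constraint is

$$\mathbb P^u\{3\le|s_\tau|\le13\}\ge0.95.$$

**Proposition 3.** This game is strictly feasible and has a variational Markov SGNE. If strategies are restricted to deterministic functions of time, it has no $\varepsilon$-SGNE for all sufficiently small $\varepsilon>0$.

*Proof.* For an open-loop profile, $s_\tau$ is Gaussian with mean $x=\int u\,dt$ and identity covariance. The set of feasible means is closed and rotation invariant.

If $6\le|x|\le10$, the risk is at most $e^{-9/2}<0.05$. This gives strict feasibility, and Theorem 1 applies. If $|x|\le3$, the open unit disc about $2x/3$ is unsafe and has probability at least $e^{-2}/2>0.05$. So the smallest feasible radius satisfies $3<\varrho\le6$.

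The two costs are at least $x_1x_2+x_1^2/2$ and $-x_1x_2+x_2^2/2$, with equality for constant controls. Suppose that open-loop $\varepsilon_n$-SGNE exist with $\varepsilon_n\to0$, and pass to a limit $x$ of their means. Either player can reverse the sign of its control, so $x_1x_2=0$. By symmetry, assume that $x_2=0$ and $x_1\ge\varrho$.

Player 1 can move the mean to radius $\varrho$, so $x_1=\varrho$. Player 2 can then play the constant $6$, which is feasible for large $n$. Its cost then tends to $18-6\varrho<0$, whereas its equilibrium cost has lower limit at least $0$. This is a contradiction. ∎

With $T=h=1$, the open-loop game above is also an instance of (12). Truncating $g^i$ at a high level changes all costs by an arbitrarily small amount. Hence Assumptions 3–4 alone do not guarantee $\varepsilon$-SGNE for small $\varepsilon$, and some restriction on the step is needed.

### B. The order $h$ is optimal

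Take $N=d=2$, $\tau=1$, $\mathcal D^i=[-1,1]$, $c^i_k=(u^i)^2/2$, an empty unsafe set, and $s_{k+1}=\sqrt hu_k+w_k$ with standard Gaussian $w_k$. With $s_T=(y_1,y_2)$, let

$$g^1=\sin y_1\sin y_2+4\cos y_1,\qquad g^2=-\sin y_1\sin y_2+4\cos y_2.$$

Up to constants and $O(h^2)$, the costs of the last stage are

$$h\big[\pm e^{-1}u^1u^2-(2e^{-1/2}-\tfrac12)(u^i)^2\big].$$

Each bracket is strictly concave in the player's own action, so best responses lie in $\{-1,1\}$. On these actions the game is matching pennies. By compactness, the two regrets in the bracketed game sum to at least some $c_0>0$ at every action pair.

Each player can best respond at the last stage after every history. So in every pure feedback profile, some player can gain $c_0h/2-O(h^2)$. The order in Theorem 2 therefore cannot be improved for pure strategies.

## VI. Conclusion

For continuous-time games with additive inputs, noise in the input channel, a Markov state with transition densities, and strictly monotone or affine running costs, shared chance constraints admit an exact feedback equilibrium precisely when they are feasible. For strictly feasible discrete-time games with small steps, smooth disturbances, bounded costs and strongly monotone stage costs, the same mechanism constructs feasible equilibria with error of optimal order.

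The results do not cover player-specific constraints or chance constraints that involve the actions directly. Algorithm 1 uses exact expectations and dynamic programming, and we do not claim that it runs in polynomial time. Exact existence in continuous time for constraints with unlimited memory is not settled here.

## Appendix

### Proof of Lemma 1

(i) We have $\mathbb E(\rho^v_t)^2\le e^{b^2t}$, and the Cauchy–Schwarz inequality gives the first bound. Since $\rho^v_\tau=1+\int\rho^vBv\cdot dW$, taking $H=\rho^vBv$ in (4) gives (5).

(ii) Let $I_t=\int_0^tH\cdot dW$. As $q$ is adapted and $I$ is a martingale,

$$\mathbb E\int_0^\tau\mathcal Z\mathcal Sq\cdot H\,dt=\mathbb E\int_0^\tau q_tI_t\,dt\le\|q\|_\beta\Big(\int_0^\tau e^{-\beta t}\,\mathbb EI_t^2\,dt\Big)^{1/2}.$$

The last integral is at most $\beta^{-1}\mathbb E\int_0^\tau e^{-\beta t}|H_t|^2dt$. Take $H_t=e^{\beta t}(\mathcal Z\mathcal Sq)_t$.

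(iii) Let $Z=\mathcal Z(\varphi(X_\tau)+\mathcal Sq)$. Testing (4) with processes that are $\mathcal F_t$-measurable and supported on $(t,t+\epsilon]$ gives

$$\mathbb E\Big[\int_t^{t+\epsilon}Z\,dt'\Bigm|\mathcal F_t\Big]=\mathbb E\Big[\Big(\varphi(X_\tau)+\int_t^\tau q\,dt'\Big)(W_{t+\epsilon}-W_t)\Bigm|\mathcal F_t\Big].$$

By item 1 of Assumption 1, the right side is a function of $X_t$. Divide by $\epsilon$ and apply Lebesgue differentiation in $L^2(\mathbb P)$. It follows that $Z_t$ is a function of $X_t$ for almost every $t$. Hence $Z$ equals its conditional expectation given $(t,X_t)$ under $dt\otimes\mathbb P$, so $Z\in\mathbb M$.

(iv) We may assume that $q=0$. First suppose that the $q_n$ are uniformly bounded. Let $\pi$ be the image of $dt\otimes\mathbb P$ under $(t,X_t)$. By item 2 of Assumption 1 and Fubini's theorem, there is $p\in L^1(\pi\otimes\pi)$ such that

$$\mathbb E(\mathcal Sq_n)^2=2\iint_{t<t'}\mathbb E\big[q_n(t,X_t)q_n(t',X_{t'})\big]dt\,dt'=\int(q_n\otimes q_n)\,p\,d(\pi\otimes\pi).$$

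Approximating $p$ in $L^1$ by finite sums of products of bounded functions shows that this tends to $0$.

In general, let $A=\sup_n\|q_n\|^2$ and $q_n^R=q_n\mathbf 1\{|q_n|\le R\}$, so that $\|q_n-q_n^R\|_{L^1}\le A/R$. Pass to a subsequence that attains $\limsup\mathbb E|\mathcal Sq_n|$ and along which $q_n^R$ converges weakly to some $q^R$. Then $|q^R|\le R$. Also $\|q^R\|_{L^1}\le A/R$, because $q^R$ is the weak limit of $q_n^R-q_n$. The bounded case, applied to $q_n^R-q^R$, gives $\limsup\mathbb E|\mathcal Sq_n|\le2A/R$.

Thus $\mathcal Sq_n\to0$ in $L^1$. Being bounded in $L^2$, it also converges in $L^{4/3}$. Let $H_n$ be the unit vector in the direction of $\mathcal Z\mathcal Sq_n$, or zero where that process vanishes. By (4) and the Hölder and Burkholder–Davis–Gundy inequalities,

$$\|\mathcal Z\mathcal Sq_n\|_{L^1}\le\|\mathcal Sq_n\|_{L^{4/3}}\Big\|\int_0^\tau H_n\cdot dW\Big\|_{L^4}\to0.\qquad∎$$

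### Proof of Lemma 2

Let $\rho=e^{-\Psi}$ be the density. For a unit vector $\xi$, put $\chi=\xi\cdot\nabla\Psi$. The Hessian bound gives $\rho(y-t\xi)\ge\rho(y)e^{t\chi(y)-t^2/2}$. Integrating, we get $\mathbb Ee^{t\chi(w)}\le e^{t^2/2}$ for all real $t$. So the moments of $\chi(w)$ are bounded by universal constants.

Also $\rho(y-\alpha)\le\rho(y)e^{|\alpha||\nabla\Psi(y)|+|\alpha|^2/2}$, and $\nabla\Psi$ is 1-Lipschitz. These bounds justify differentiating $Q(\alpha)=\int\psi(y)\rho(y-\alpha)\,dy$ twice under the integral.

The first and second derivatives in direction $\xi$ have the form $\int\psi(\alpha+x)P(x)\rho(x)\,dx$, with $P=\chi$ and $P=\chi^2-\xi^\top\nabla^2\Psi\,\xi$ respectively. They do not change when a constant is subtracted from $\psi$. With $z=\alpha-\alpha'$, the Cauchy–Schwarz inequality bounds their squares by

$$\mathrm{Var}\,\psi(\alpha'+w)\int P(x)^2\frac{\rho(x)^2}{\rho(x+z)}\,dx.$$

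Since $|z|\le1$, we have $\Psi(x+z)+\Psi(x-z)-2\Psi(x)\le1$. Hence $\rho(x)^2/\rho(x+z)\le e\,\rho(x-z)$. Moreover, $|P(x)|\le(|\chi(x-z)|+1)^2+1$. The integral is therefore at most

$$e\,\mathbb E\big[((|\chi(w)|+1)^2+1)^2\big],$$

which is bounded by a universal constant. ∎

## References

[1] S. S. Yadollahi, H. Kebriaei, and S. Soudjani, "Stochastic generalized dynamic games with coupled chance constraints," arXiv:2501.02279, 2025.

[2] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave N-person games," *Econometrica*, vol. 33, 1965.

[3] F. Facchinei and C. Kanzow, "Generalized Nash equilibrium problems," *Ann. Oper. Res.*, vol. 175, 2010.

[4] H. Zhong, Y. Shimizu, and J. Chen, "Chance-constrained iterative linear-quadratic stochastic games," *IEEE Robot. Autom. Lett.*, vol. 8, 2023.

[5] F. Laine, D. Fridovich-Keil, C.-Y. Chiu, and C. Tomlin, "The computation of approximate generalized feedback Nash equilibria," *SIAM J. Optim.*, vol. 33, 2023.

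[6] M. Ono, M. Pavone, Y. Kuwata, and J. Balaram, "Chance-constrained dynamic programming with application to risk-aware robotic space exploration," *Auton. Robots*, vol. 39, 2015.

[7] N. Schmid, M. Fochesato, S. H. Q. Li, T. Sutter, and J. Lygeros, "Computing optimal joint chance constrained control policies," *IEEE Trans. Autom. Control*, 2025.

[8] E. Altman and A. Shwartz, "Constrained Markov games: Nash equilibria," in *Advances in Dynamic Games and Applications*, Birkhäuser, 2000.

[9] F. Dufour and T. Prieto-Rumeau, "Stationary Markov Nash equilibria for nonzero-sum constrained ARAT Markov games," arXiv:2109.13003, 2021.

[10] A. Jaśkiewicz and A. S. Nowak, "Constrained discounted stochastic games," arXiv:2112.07960, 2021.

[11] T. Ni, A. Maddux, and M. Kamgarpour, "On characterization and existence of constrained correlated equilibria in Markov games," preprint, 2025.

[12] V. S. Borkar and M. K. Ghosh, "Stochastic differential games: occupation measure based approach," *J. Optim. Theory Appl.*, vol. 73, 1992.

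[13] S. Hamadène, J.-P. Lepeltier, and S. Peng, "BSDEs with continuous coefficients and stochastic differential games," in *Backward Stochastic Differential Equations*, Longman, 1997.

[14] H. J. Kushner, "Numerical approximations for nonzero-sum stochastic differential games," *SIAM J. Control Optim.*, vol. 46, 2007.

[15] P. R. Milgrom and R. J. Weber, "Distributional strategies for games with incomplete information," *Math. Oper. Res.*, vol. 10, 1985.

[16] J. M. Borwein and H. Wolkowicz, "Facial reduction for a cone-convex programming problem," *J. Austral. Math. Soc. Ser. A*, vol. 30, 1981.

[17] C. D. Aliprantis and K. C. Border, *Infinite Dimensional Analysis*, 3rd ed., Springer, 2006.

[18] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
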